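# Capacity Knockoff Filter: Which Graphs Can Node-wise Knockoffs Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GGM knockoff filter of Li and Maathuis estimates a Gaussian graphical model on $p$ nodes by pooling $p$ dependent vectors of knockoff statistics. At false discovery rate (FDR) level $q$, it cannot report a nonempty graph with fewer than $p/(2q)$ edges. We ask which graphs can be reported by *any* pooling rule that is valid for all knockoff statistics. Let $\Phi(G)$ be the largest number of edges in a subgraph $F\subseteq G$ with $|F|2^{\Delta(F)}\le p$, where $\Delta$ is the maximum degree. We show that the smallest level at which $G$ can be reported from perfect statistics is $\Phi(G)/|G|$ up to absolute constants. It is asymptotic to this ratio if the matching number of $G$ is $o(p)$, and it equals $p/(4|G|)$ if $G$ has a perfect matching. One polynomial time filter attains the first two bounds and controls the FDR and the directional FDR in finite samples. It needs only of order $(\log p)/q$ edges to report a star. The lower bounds come from hat-guessing strategies, which we realize by valid knockoff statistics in Gaussian graphical models. These strategies also show that the correction constant of the GGM knockoff filter is necessary.

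## 1 Introduction

Suppose that we observe $n$ independent copies of $X\sim\mathcal N_p(0,\Omega^{-1})$. The graph $E$ of the model consists of the pairs $ij$, $i\ne j$, with $\Omega_{ij}\neq0$. We identify graphs on $[p]$ with their edge sets and seek an estimate $\widehat E$ with
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}]\le q,\qquad \mathrm{FDP}=\frac{|\widehat E\setminus E|}{|\widehat E|\vee1}.$$

One approach tests partial correlations. Its guarantees are asymptotic in Liu (2013), and hold in finite samples after a correction for dependence (Drton and Perlman, 2007; Fithian and Lei, 2022). Another approach uses knockoffs (Barber and Candès, 2015), whose guarantee holds whatever feature statistic the analyst chooses.

Li and Maathuis (2021) brought this freedom to graphical models. They compute knockoff statistics for the regression of each node on the others and collect them in a matrix $W$. Within a column, the null signs are independent and fair, but different columns are dependent. Their filter pays for this dependence twice. It uses a correction constant, such as the 1.93 of Katsevich and Sabatti (2019), and it reports either nothing or at least $p/(2q)$ edges.

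Later tools for combining knockoff filters leave this barrier in place. The e-values of Ren and Barber (2024) are at most $p-1$ in each column, so pooling them with equal weights in the e-BH procedure again requires $p/(2q)$ discoveries. The adaptive weights of Li and Zhang (2023) are justified under independence across groups. Zhang (2026) shows that the plain knockoff+ threshold can have FDR close to one for dependent scores. To our knowledge, it has not been asked how much of the barrier is forced by the matrix $W$ itself.

We make two contributions. First, we propose the *capacity knockoff filter*. It gives each node an allowance of false edges and bounds the total number of false edges by a degree-constrained subgraph problem. It also controls the directional FDR, which Li and Maathuis left open. The allowances use the negative binomial bound of Janson and Su (2016), made simultaneous in the spirit of Katsevich and Ramdas (2020). Their confidence level scales with the number of discoveries, as in Benjamini and Bogomolov (2014). Bounding the FDP by an e-value follows the principle of Xu et al. (2025).

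Second, we prove matching lower bounds for all pooling rules and every graph. They rest on the observation that node-wise knockoffs can play a hat-guessing game: a node cannot see its own signs, but its design matrix reveals the signs of the other nodes. We adapt strategies for the game of Ebert (1998) and its many-colour versions (Lenstra and Seroussi, 2005; Alon, 2008). The bounds therefore hold in actual Gaussian graphical models.

Section 2 recalls the setting. Section 3 presents the filter and Section 4 the optimality results. Section 5 gives examples and Section 6 discusses limitations. Proofs are in the supplementary material.

## 2 Recap: Node-wise knockoff statistics

Let $n\ge2p$ and fix a node $i$. Write $y$ for the $i$th data column, $Z$ for the other columns scaled to unit length, and $\Gamma=Z^TZ$. Choose a diagonal matrix $S=\mathrm{diag}(s)$, depending only on $Z$, with $0\preceq S\preceq2\Gamma$. The knockoff matrix is
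$$\widetilde Z=Z(I-\Gamma^{-1}S)+\widetilde UC,\qquad C^TC=2S-S\Gamma^{-1}S,\tag{1}$$
where $\widetilde U$ has orthonormal columns orthogonal to $Z$. *SDP knockoffs* maximize $\sum_js_j$ under the further constraints $s_j\le1$.

The vector $W^{(i)}=(W^{(i)}_j)_{j\ne i}$ may be any statistic with two properties:

- *Sufficiency:* it is a function of $[Z\ \widetilde Z]^T[Z\ \widetilde Z]$ and $[Z\ \widetilde Z]^Ty$.
- *Antisymmetry:* swapping $Z_j$ and $\widetilde Z_j$ changes the sign of $W_j^{(i)}$ and nothing else.

We call such a choice of knockoffs and statistics at all nodes *admissible*. Each column of $W=(W^{(1)},\dots,W^{(p)})$ then has the *sign-flip property*: given the magnitudes in that column, the signs of its nonzero null entries are independent and fair (Barber and Candès, 2015, Lemma 1). We also write $D^{(i)}=(Z-\widetilde Z)^Ty$.

Given thresholds $T\in(0,\infty]^p$, node $i$ *claims* the edge $ij$ if $W^{(i)}_j\ge T_i$. Put $v_i=|\{j:W^{(i)}_j\le-T_i\}|$, and let $\widehat E_{\rm AND}(T)$ be the set of edges claimed by both endpoints. The GGM knockoff filter maximizes $|\widehat E_{\rm AND}(T)|$ subject to
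$$\frac{a+v_i}{|\widehat E_{\rm AND}(T)|\vee1}\le\frac{2q}{cp}\quad\text{for all }i.\tag{2}$$

In fair coin tossing, let $U(m)$ be the number of heads before the $(m+1)$st tail, and put $Q_a=\sup_{m\ge0}U(m)/(a+m)$. The proof of Theorem 1 of Li and Maathuis (2021) shows that this filter has $\mathrm{FDR}\le q\,\mathbb E Q_a/c$. They use $(a,c)=(1,1.93)$ or $(0.01,102)$. Since $a\,\mathbb EQ_a\ge\mathbb EU(0)=1$, every choice with $c\ge\mathbb EQ_a$ has the barrier $p/(2q)$.

**Definition 1.** A *rule* is a map from matrices $W$ to graphs on $[p]$. Its *level* is the supremum of its FDR over all $n\ge2p$, all $\Omega$ and all admissible constructions.

## 3 Capacity knockoff filter

### 3.1 Node-wise capacities

Fix $\varepsilon\in(0,1)$. For integers $u\ge1$ and $v\ge0$, let
$$\pi(u,v)=\mathbb P\{\mathrm{Bin}(u+v,1/2)\ge u\},\qquad w(u,v)=\frac1{u(u+1)(v+1)(v+2)}.$$
The weights $w(u,v)$ sum to one. When $r$ edges are reported in total, the *capacity* of a node with $v$ negative entries is
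$$b(v,r)=\max\{u\in[p]:\ p\,\pi(u,v)>\varepsilon qr\,w(u,v)\},\qquad\max\emptyset=0.\tag{3}$$

### 3.2 The global constraint

Let $R$ be a nonempty set of edges, each claimed by at least one endpoint. Let $\nu(R,T)$ be the largest size of a set $F\subseteq R$ of which each node $i$ claims at most $b(v_i,|R|)$ edges. We call $(R,T)$ *feasible* if
$$\nu(R,T)\le(1-\varepsilon)q|R|.\tag{4}$$

If each unclaimed end of an edge is moved to a new node of capacity one, computing $\nu$ becomes a simple $b$-matching problem. It therefore takes polynomial time (Schrijver, 2003, Chapter 33).

**Algorithm 1 (Capacity knockoff filter).** Input: $W,q,\varepsilon$.

1. For each nonzero magnitude $t$ in $W$, set $T=(t,\dots,t)$ and check (4) for $R=\widehat E_{\rm AND}(T)$.
2. Return the largest feasible $R$, or $\emptyset$ if there is none.

### 3.3 Finite sample FDR and directional FDR guarantees

The guarantee covers Algorithm 1 and any other search over feasible pairs.

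**Theorem 1 (FDR control).** *Let $(\widehat E,T)$ depend on the data in any way, with $\widehat E$ empty or $(\widehat E,T)$ feasible.*

*(i) If each column of $W$ has the sign-flip property, then $\mathrm{FDR}\le q$.*

*(ii) Let the construction be admissible, and let a node $i$ that claims $ij$ assign it the sign of $D_j^{(i)}$. Suppose that $\widehat E$ has no edge whose two claimants disagree. Then the bound $q$ still holds when edges whose assigned sign differs from the sign of the partial correlation also count as false.*

Part (i) applies equally to recycled knockoffs and to node-wise model-X knockoffs.

## 4 Optimality

### 4.1 Motivation: a hat game

Fix a set $\mathcal N$ of null pairs. Put an independent fair sign $x_{ij}$, called a coin, on each null pair, and put $x_{ij}=1$ on every other pair. Node $i$ sees all coins not incident to it. It may then *peek* at some of its own coins. Finally it chooses real multipliers $g_{ij}$, which must vanish where it has peeked. The outcome is the matrix $W^{(i)}_j=g_{ij}x_{ij}$.

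For example, let $\mathcal N$ be a perfect matching, and let each node multiply its null coin by the product of all the other coins. Then all $p$ null entries are equal.

**Lemma 1 (Knockoffs can play the game).**

*(a) For every $\mathcal N$ and every strategy, there are Gaussian graphical models with null set $\mathcal N$, and admissible constructions, for which the law of $W$ converges in total variation to the law of the outcome as $n\to\infty$.*

*(b) Let $p\ge5$. A strategy on $p-1$ nodes without peeking can be realized with SDP knockoffs, using one extra node whose row and column of $W$ vanish. If each of the $p-1$ nodes lies on at least two non-null pairs of the game, all nodes can use the same statistic.*

### 4.2 The smallest level at which a graph can be certified

A matrix is *noiseless for $G$* if $W^{(i)}_j>0$ for $ij\in G$ and all other entries vanish. A rule *certifies* $G$ if it returns $G$ on some such matrix, and returns the relabelled graph on every relabelling of that matrix. The second requirement says that the position of the graph is not known in advance.

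Let $q^*(G)$ be the infimum of the levels of rules that certify $G$. Recall that
$$\Phi(G)=\max\{|F|:\ F\subseteq G,\ |F|\,2^{\Delta(F)}\le p\}.$$

**Theorem 2 (Certifiable graphs).** *Let $G$ be a nonempty graph on $[p]$.*

*(i) We always have*
$$\frac{\Phi(G)}{10|G|}\le q^*(G)\le\frac{16\,\Phi(G)}{|G|}.$$
*Algorithm 1 with $\varepsilon=1/2$ certifies $G$ whenever $q\ge16\Phi(G)/|G|$.*

*(ii) Along any sequence of graphs with matching number $o(p)$,*
$$q^*(G)\sim\Phi(G)/|G|.$$
*For fixed $\varepsilon$, Algorithm 1 eventually certifies $G$ whenever $q\ge\frac{1+\varepsilon}{1-\varepsilon}\Phi(G)/|G|$.*

*(iii) If $G$ has a perfect matching on $[p]$, then $q^*(G)=p/(4|G|)$.*

Algorithm 1 does not need exact zeros. At the stated levels, its output contains $G$ whenever the entries on $G$ exceed the magnitudes of all other entries.

The next result treats rules that report only part of the graph.

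**Proposition 1 (Partial recovery).** *Let a rule of level at most $q$ return $R\neq\emptyset$ on a noiseless matrix for $G$.*

*(a) We have $q\ge1/(2\Delta(G)+2)$.*

*(b) Suppose that the rule commutes with relabelling, $G$ has at least $p/2$ isolated nodes, and $R\subseteq G$ has matching number $o(p)$. Then $q\ge(1-o(1))\Phi(R)/|R|$. This holds even if validity is required only for SDP knockoffs.*

### 4.3 Statistics with sign errors

Let $k\le p$ be even, $d\ge1$, $v\ge0$ and $d+v<k$. Let $\mathcal W(k,d,v)$ be the class of symmetric matrices with entries in $\{0,\pm1\}$ and zero diagonal, in which $k$ columns each have at least $d$ positive and at most $v$ negative entries, and the other columns vanish. Let $q^*(k,d,v)$ be the infimum of the levels of rules that return exactly the positive pairs on every such matrix.

For $u\ge v$, put
$$H(u,v)=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v},$$
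and let $u^*\ge v$ solve $H(u^*,v)=\log(p/k)$.

**Theorem 3 (Sharp level with sign errors).** *If $v+p/k\to\infty$, then*
$$q^*(k,d,v)\sim\min\{1,u^*/d\}.$$
*For fixed $\varepsilon$, Algorithm 1 eventually returns the positive pairs whenever $q\ge\frac{1+\varepsilon}{1-\varepsilon}u^*/d$.*

If $\log(p/k)=o(v)$, then $u^*\sim v$. In this case the ordinary knockoff estimate $v/d$ is attainable, and dependence between the columns costs nothing to first order. Constraint (2) instead requires $q\ge c(a+v)p/(kd)$.

### 4.4 The constant in the GGM knockoff filter

One might hope that the constant in (2) is an artifact of the proof and that $(a,c)=(1,1)$ is valid. It is not.

**Theorem 4 (The constant is sharp).** *Fix $a,c>0$ and $q\in(0,1)$. Run the filter (2) with SDP knockoffs and the same statistic at every node. The supremum of its FDR over $p$, $n$, $\Omega$ and the statistic is at least $\mathbb E\min\{1,qQ_a/c\}$. Hence the filter controls the FDR at every level if and only if $c\ge\mathbb EQ_a$.*

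## 5 Examples

| Graph $G$ | $q^*(G)$ | The filter (2) needs at least |
|---|---|---|
| Star with $d$ edges | $\sim\min\{1,(\log_2p)/d\}$ | $p/(2d)$ |
| $d$-regular on $k=o(p)$ nodes | $\sim\min\{1,\log_2(p/k)/d\}$ | $p/(kd)$ |
| $d$-regular on $[p]$, with a perfect matching | $1/(2d)$ | $1/d$ |

For the star, $\Phi$ is the largest $j\le d$ with $j2^j\le p$. For the second row, put $x=\log_2(p/k)$. A subgraph allowed in the definition of $\Phi$ has maximum degree at most $x$, or else fewer than $k$ edges. Conversely, the $\lfloor x-\log_2x\rfloor$ largest classes of an edge colouring with $d+1$ colours form an allowed subgraph. Thus $\Phi\sim(k/2)\min\{d,x\}$.

For a numerical example, take $p=10^4$, $q=0.2$ and $\varepsilon=0.1$. A star with 125 edges has capacity $b(0,125)=21\le22.5$, so Algorithm 1 certifies it. With its recommended parameters, the GGM knockoff filter needs at least 25,500 edges.

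In the other direction, Proposition 1(a) shows that no rule of level below $1/6$ reports a single edge from a noiseless matrix for a chain.

## 6 Discussion

For graphs with a perfect matching, the GGM knockoff filter with $(a,c)=(0.01,102)$ is within a factor 2.04 of the optimal level. For graphs whose edges are covered by few nodes, it can lose a factor of order $p/\log p$, and the capacity filter removes this loss.

Our filter does not dominate theirs. The weights in (3) are conservative for spanning graphs of moderate degree, and we have not run simulations. One may run both filters at level $q/2$ and keep the larger output, since its FDP is at most the sum of the two FDPs.

The lower bounds concern rules that see only $W$ and are valid for every admissible statistic. They do not restrict methods that use the data in other ways, or guarantees tailored to one statistic such as the Lasso. The exact constant in $q^*(G)$ remains open when the largest matching covers a fixed fraction of the nodes, strictly between zero and one.

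# Supplementary material

We repeatedly use Vizing's theorem: a graph of maximum degree $\Delta$ is a union of at most $\Delta+1$ matchings.

## A Proof of Theorem 1

(i) Order the nonzero null entries of column $i$ by decreasing magnitude, breaking ties by index. Let $U_i(v)$ count the positive ones before the $(v+1)$st negative one, or all positive ones if there is no such entry. The sign-flip property gives $\mathbb P\{U_i(v)\ge u\}\le\pi(u,v)$. Therefore
$$e_i=\sum_{u\ge1,\,v\ge0}\frac{w(u,v)}{\pi(u,v)}\mathbf 1\{U_i(v)\ge u\}\quad\text{satisfies}\quad\mathbb Ee_i\le1.$$

Let $r=|\widehat E|\ge1$ and $b_i=b(v_i,r)$. Node $i$ claims at most $U_i(v_i)$ null edges. After deleting at most $(U_i(v_i)-b_i)_+$ edges at each node $i$, the set $\widehat E\setminus E$ respects all capacities, and so has at most $\nu(\widehat E,T)$ edges. By (3),
$$(U_i(v_i)-b_i)_+=\sum_{b_i<u\le p}\mathbf 1\{U_i(v_i)\ge u\}\le\frac{\varepsilon qr}p\,e_i.$$
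Together with (4), this gives $\mathrm{FDP}\le(1-\varepsilon)q+\varepsilon q\,p^{-1}\sum_ie_i$. Taking expectations proves (i).

(ii) We use the conditioning of Barber and Candès (2019). Fix $i$, write $D=D^{(i)}$, and let $y\mid Z\sim\mathcal N(Z\beta,\sigma^2I)$. The sign of $\beta_j$ is that of the partial correlation. Given $Z$ and $\widetilde Z$, the vector $D\sim\mathcal N(S\beta,2\sigma^2S)$ is independent of $(Z+\widetilde Z)^Ty$.

Condition also on $(Z+\widetilde Z)^Ty$ and on all $|D_j|$. By sufficiency and antisymmetry, $W^{(i)}_j=g_j\operatorname{sign}(D_j)$ with $g_j$ now fixed. Call $j$ *bad* if $W^{(i)}_j\ne0$ and $g_j\beta_j\le0$. The bad set is fixed by the conditioning, and a claim has the wrong sign exactly when its index is bad. The bad entries have independent signs, each positive with probability at most $1/2$.

If $U_i(v)$ is defined from the bad entries, we thus still have $\mathbb P\{U_i(v)\ge u\}\le\pi(u,v)$. A wrongly signed edge of $\widehat E$ is bad for each of its claimants, so the proof of (i) applies. ∎

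## B Hat games

### B.1 Proof of Lemma 1

(a) Let $B$ be the adjacency matrix of the complement of $\mathcal N$, and take $\Omega=I-n^{-1/3}B$. Then $\Omega^{-1}=I+n^{-1/3}B+O(n^{-2/3})$. By the central limit theorem, at node $i$,
$$(Z^Ty)_j=n^{1/6}B_{ij}+\zeta_{ij}+o_P(1),\qquad\Gamma=I+O_P(n^{-1/3}),\tag{5}$$
where the $\zeta_{ij}=\zeta_{ji}$ converge jointly to independent standard normal variables.

Let $x_{ij}$ be the sign of the inner product of data columns $i$ and $j$. By (5), these signs converge in law to the coins of the game. The coins not incident to $i$ are the signs of the entries of $\Gamma$.

Node $i$ sets $s_j=0$ where its strategy peeks, and $s_j=2\lambda_{\min}(\Gamma)$ elsewhere. Then $S\preceq2\Gamma$, and $C=o_P(1)$ by (1) and (5). If $s_j=0$, then $\widetilde Z_j=Z_j$, so $x_{ij}$ is the sign of $(Z_j+\widetilde Z_j)^Ty$. The multipliers $g_{ij}$ are therefore functions of quantities that swaps leave unchanged. It follows that
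$$W^{(i)}_j=g_{ij}\operatorname{sign}(D^{(i)}_j)$$
is sufficient and antisymmetric.

By (1), $D^{(i)}=S\widehat\beta-C^T\widetilde U^Ty$, where $\widehat\beta=\Gamma^{-1}Z^Ty=Z^Ty+O_P(n^{-1/6})$ and $\widetilde U^Ty=O_P(1)$. With probability tending to one, $\operatorname{sign}(D^{(i)}_j)=x_{ij}$ wherever node $i$ did not peek. On this event $W$ is the outcome of the game. Since there are finitely many coin configurations, the convergence holds in total variation.

(b) Take $X'$ from (a) on $p-1$ nodes, and an independent $X_0\sim\mathcal N(0,1)$ for the extra node. Put $X_j=(X_0+X'_j)/\sqrt2$. The null set is unchanged.

At a node $i\ne0$, the matrix $\Gamma$ converges to $\Gamma_\infty$, whose off-diagonal entries are $1/\sqrt2$ in row and column 0, and $1/2$ elsewhere. Testing $S\preceq2\Gamma_\infty$ on the vector with entries $1$ at $j$ and $-1/\sqrt2$ at 0 gives $s_j+s_0/2\le1$. There are at least three indices $j\ne0$, so the feasible point $s_\infty=(0,1,\dots,1)$ is the unique SDP solution for $\Gamma_\infty$.

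For each $\delta\in(0,1)$, the point $(1-\delta)s_\infty$ is feasible for all $\Gamma$ near $\Gamma_\infty$. By compactness, the SDP solution converges to $s_\infty$. The block of $\Gamma_\infty^{-1}$ outside index 0 is $2I$, so again $C=o_P(1)$.

Projecting out the data column of $X_0$ leaves $n-1$ observations from the model in (a), up to scale. Define the coins as the signs of the sample partial correlations given $X_0$. Those not incident to $i$ are functions of $\Gamma$, and the argument of (a) applies. The extra node outputs zero.

For the last claim, replace the ones in $B$ by distinct positive integers, keeping $B$ symmetric. Rounding $n^{1/3}$ times the partial correlations recovers all weights not incident to $i$, with probability tending to one. The missing weights identify $i$. The extra node is the only one whose limiting Gram matrix has no entry $1/\sqrt2$. A single statistic can therefore infer its node from $\Gamma$ and play that node's strategy. ∎

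### B.2 Teams

Let $F$ be a graph on a node set $A$, split into $j\ge1$ nonempty matchings, called colours. Place $N$ disjoint copies $A_1,\dots,A_N$ of $A$ in $[p]$. We call them *teams*, and we let $\mathcal N$ be the union of the corresponding copies of $F$.

The *signature* of a team lists the product of its coins in each colour. The signatures are independent and uniform on $\{\pm1\}^j$. A node has at most one null pair of each colour and sees the other coins of that colour. So a node that does not peek can place on that pair any chosen multiple of the corresponding signature entry. On non-null pairs it can place any value.

Fix a set of signatures of probability $\theta$, and call a team *marked* if its signature lies in this set. Suppose that each node names a team. A team is *elected* if it is marked, its members do not peek, and every node names it.

**Lemma 2.** *(a) Without peeking, a team can be elected with probability at least $N\theta(1-\theta)^{N-1}$.*

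*(b) If $\theta\le1/2$ and $N\theta\to\infty$, a team can be elected with probability tending to one.*

*Proof.* (a) Each node names a marked team other than its own if there is one, and otherwise names its own team, if it has one. This succeeds when exactly one team is marked.

(b) Choose $L=2^t$ of order $\sqrt{N\theta}$. Give team $m$ a label $h_m\in\mathbb F_2^t\setminus\{0\}$, using each label at least $\lfloor N/L\rfloor$ times. Let $z_m$ indicate that team $m$ is marked, and put $h=\sum_mz_mh_m$.

The members of team $m$ name their own team if $\sum_{m'\ne m}z_{m'}h_{m'}=0$ and no earlier team with label $h_m$ is marked. They can check this without peeking. All other nodes peek at their null coins and name the first marked team with label $h$.

If $h\ne0$, the sum above vanishes exactly when team $m$ is marked and $h_m=h$. The election therefore succeeds if $h\ne0$ and every label has a marked team. Fourier inversion on $\mathbb F_2^t$ gives
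$$\mathbb P(h=0)=\frac1L\sum_{\eta\in\mathbb F_2^t}(1-2\theta)^{|\{m:\,\eta\cdot h_m=1\}|}\le\frac1L+e^{-2\theta\lfloor N/L\rfloor}.$$
Some label lacks a marked team with probability at most $Le^{-\theta\lfloor N/L\rfloor}$. Both bounds tend to zero. ∎

In (b), nodes outside the teams see every null coin. So no peeking is needed if the members of unelected teams only have to output zeros.

## C Proofs of Theorem 2 and Proposition 1

Write $\Phi=\Phi(G)$, and let $\mu$ be the matching number of $G$. Every matching is allowed in the definition of $\Phi$, and an optimal subgraph has maximum degree at most $\lambda:=\log_2(p/\Phi)$. Vizing's theorem gives
$$1\le\mu\le\Phi\le\min\{p/2,\ (\lambda+1)\mu\}.$$
In particular, $\mu=o(p)$ implies $\lambda\to\infty$.

**Upper bounds in (i) and (ii).** Since $q^*(G)\le1$, we may assume that the stated values of $q$ are below one. Let $\nu_b$ be the largest size of a subgraph of $G$ with maximum degree at most $b$.

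At the threshold equal to the smallest entry on $G$, the candidate graph is $G$ and all $v_i=0$. We must therefore show that $\nu_b\le(1-\varepsilon)q|G|$ for $b=b(0,|G|)$. This condition only becomes easier as $q$ grows, and it is trivial if $b=0$.

Put $\ell=\lfloor\log_2(p/(\Phi+1))\rfloor\ge0$, so that $p<\Phi2^{\ell+2}$. We have $\nu_\ell\le\Phi$, because a subgraph with $\Phi+1$ edges and maximum degree at most $\ell$ would be allowed. If $\ell\ge1$, keeping the $\ell$ largest of $b+1$ matchings gives
$$\nu_b\le\max\{1,(b+1)/\ell\}\,\Phi.\tag{6}$$
Write $q|G|=K\Phi$. Since $\pi(u,0)=2^{-u}$, definition (3) gives
$$2^{b-\ell}<\frac{8b(b+1)}{\varepsilon K}.\tag{7}$$

For (i), take $\varepsilon=1/2$ and $K=16$. As $b(b+1)\le2^{(b+5)/2}$, inequality (7) yields $b\le2\ell+4$. If $\ell\ge1$, then $\nu_b\le7\Phi$ by (6). If $\ell=0$, then $\nu_b\le2p<8\Phi$. In both cases $\nu_b\le(1-\varepsilon)K\Phi$.

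For (ii), take $K=(1+\varepsilon)/(1-\varepsilon)$. Now $\ell\to\infty$, and (7) yields $b\le\ell+O(\log\ell)$. By (6), eventually $\nu_b\le(1+\varepsilon)\Phi=(1-\varepsilon)K\Phi$. Theorem 1 bounds the level of the algorithm, and $\varepsilon$ is arbitrary.

**Lower bound in (i).** Let a rule certify $G$ through the matrix $W_0$. Take an optimal $F$, put $\Delta=\Delta(F)$, and colour $F$ with as few colours as possible. Let $A$ consist of the nodes of $F$ and the endpoints of a maximal matching of $G$. Then $|A|\le4\Phi$, and every edge of $G$ meets $A$.

Since $\Phi2^\Delta\le p$, there is room for $N=\max\{1,2^{\Delta-2}\}$ teams. Extend the copy map $A\to A_m$ to a permutation $\tau_m$ of $[p]$. Every edge of $\tau_mG$ meets $A_m$, so the null edges of $\tau_mG$ are exactly those of $\tau_mF$.

Mark a team if its signature is all positive. A node that names team $m$ aims to output its column of $\tau_mW_0$, using the signature on the pairs of $\tau_mF$. If team $m$ is elected, the outcome is $\tau_mW_0$ and $\mathrm{FDP}=|F|/|G|$.

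If $\Delta=1$, Lemma 2(a) gives success probability $1/2$. Otherwise there are $\Delta$ or $\Delta+1$ colours, so $N\theta\in\{1/4,1/8\}$. The success probability is then at least $N\theta(1-N\theta)\ge7/64$. By Lemma 1(a), the level of the rule is at least $\Phi/(10|G|)$.

**Lower bound in (ii).** Colour an optimal $F$ with at most $\lambda+1$ colours. Keep the $\lfloor\lambda-\sqrt\lambda\rfloor$ largest classes, or all of them if there are fewer. The resulting graph $F'$ has $(1-o(1))\Phi$ edges.

Repeat the construction with $F'$ and $N=\lfloor2^{\lambda-2}\rfloor$ teams. Now $N\theta\ge N2^{-\lambda+\sqrt\lambda}\to\infty$. By Lemmas 2(b) and 1(a), the level is at least $(1-o(1))\Phi/|G|$.

**Proof of (iii).** Use one team, with a perfect matching as its only colour. With probability $1/2$ the FDP is $p/(2|G|)$, which gives the lower bound.

For the upper bound, consider the rule that returns $R$ if $W$ is noiseless for a graph $R$ with $|R|=|G|$, and returns $\emptyset$ otherwise. Let $N_i$ count the nonzero null entries of column $i$. Given $N_i$, they are all positive with probability $2^{-N_i}$. A false edge is counted in two columns, so
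$$\mathrm{FDR}\le\frac1{2|G|}\sum_i\mathbb E\big[N_i2^{-N_i}\big]\le\frac p{4|G|}.\qquad∎$$

**Proof of Proposition 1.** (a) Let $M$ be a largest matching in $R\cap G$, and take $\mathcal N=M\cup(R\setminus G)$. By Vizing's theorem, $|\mathcal N|\ge|R|/(\Delta(G)+1)$. Use zero multipliers outside $G$ and the product strategy on $M$. This reproduces the given matrix with probability at least $1/2$, and Lemma 1(a) applies.

(b) Choose $F'\subseteq R$ as in the lower bound in (ii), and let $A$ be its node set. Reserve one isolated node of $G$ for Lemma 1(b), and place $\lfloor p/(4\Phi(R))\rfloor-1$ teams on the other isolated nodes. Let $\tau_m$ exchange $A$ and $A_m$.

The graph $\tau_mG$ touches no other team, so the strategy of Lemma 2(b) needs no peeking. When team $m$ is elected, the rule returns $\tau_mR$, which contains $(1-o(1))\Phi(R)$ null edges. Lemma 1(b) completes the proof. ∎

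## D Proof of Theorem 3

We have $\partial_uH=\log\{2u/(u+v)\}\le\log2$, so $u^*\ge v+\log_2(p/k)\to\infty$. The derivative is bounded away from zero when $u\ge(1+\delta/2)v$. Hence, for each $\delta>0$, there is $c_\delta>0$ such that
$$H(u_2,v)-H(u_1,v)\ge c_\delta u_2\qquad\text{if }u_1\ge v\text{ and }u_2\ge(1+\delta)u_1.\tag{8}$$
For integers $u\ge v$, we use the standard binomial bounds
$$\frac{e^{-H(u,v)}}{u+v+1}\le\binom{u+v}v2^{-u-v}\le\pi(u,v)\le e^{-H(u,v)}.\tag{9}$$

**Upper bound.** Let $q=\frac{1+\varepsilon}{1-\varepsilon}u^*/d$. The number $r$ of positive pairs is at least $kd/2$, so eventually $\varepsilon qr\ge k$. For $u\ge(1+\varepsilon)u^*$ and $v_i\le v$, inequalities (8) and (9) eventually give
$$p\,\pi(u,v_i)\le ke^{-c_\varepsilon u}\le k\,w(u,v_i).$$
All capacities are therefore at most $(1+\varepsilon)u^*$. It follows that $\nu\le k(1+\varepsilon)u^*/2\le(1-\varepsilon)qr$, which is (4).

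**Lower bound.** The complete graph on $k$ nodes splits into $k-1$ perfect matchings. Given $u\le d$ and $v'\le v$, use $u+v'$ of them as the null colours of a team. The elected team displays its signature on these colours, and $+1$ on $d-u$ further, non-null matchings. All other entries are zero. If the signature has at most $v'$ minus signs, the outcome lies in $\mathcal W(k,d,v)$ and $\mathrm{FDP}\ge u/d$.

Fix $\delta\in(0,1)$. By passing to subsequences, it suffices to treat two cases.

*Case $u^*\le(1+\delta)v$.* Then $v\to\infty$. Use one team, with $v'=v$ and $u=\min\{d,\lfloor(1-\delta)v\rfloor\}$. By the law of large numbers, its signature has at most $v$ minus signs with probability tending to one.

*Case $u^*>(1+\delta)v$.* Put $u_1=\lfloor u^*/(1+\delta)\rfloor\ge v$, $u=\min\{d,u_1\}$ and $v'=\min\{u,v\}$. Use $N=\lfloor p/k\rfloor$ teams, and mark a team if its signature has exactly $v'$ minus signs. Then $\theta\le1/2$. By (8),
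$$H(u,v')\le H(u_1,v)\le\log(p/k)-c_\delta u^*.$$
By (9), $N\theta\ge e^{c_\delta u^*}/(4u^*+2)\to\infty$, so Lemma 2(b) applies.

In both cases, Lemma 1(a) shows that the level is at least $(1-o(1))\frac{1-\delta}{1+\delta}\min\{1,u^*/d\}$. Let $\delta$ tend to zero. ∎

## E Proof of Theorem 4

Fix $J$. Use one team of even size $k$, whose colours are $J$ disjoint perfect matchings. Add $\lceil k^{2/3}\rceil$ spectator nodes and the extra node of Lemma 1(b), so that $p/k\to1$ as $k\to\infty$.

Let $\xi$ be the signature. The team displays $(J+1-t)\xi_t$ on colour $t$. Let $U_J(m)$ count the plus signs of $\xi$ before the $(m+1)$st minus sign, or all plus signs if there is no such minus sign. Choose $m\le J$ to maximize $U_J(m)/(a+m)$, and call the maximum $Q_{a,J}$. Put
$$f=kU_J(m)/2,\qquad r=\lceil cp(a+m)/(2q)\rceil.$$

The spectators see every null coin. They display $+1$ on $(r-f)_+$ pairs among themselves, all of which are true edges. This is possible for large $k$, because $r=O(k)$. All remaining entries are zero.

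Set the team's thresholds to keep the entries that precede the $(m+1)$st negative one, and keep all nonzero entries of the spectators. This gives $\max\{r,f\}$ edges and satisfies (2). The filter therefore returns at least $\max\{r,f\}$ edges, of which at most $(r-f)_+$ are true. Hence
$$\mathrm{FDP}\ge\min\{1,f/r\}\longrightarrow\min\{1,qQ_{a,J}/c\}\qquad(k\to\infty).$$

No node peeks, so Lemma 1(b) realizes this game with SDP knockoffs and a common statistic. As $J\to\infty$, we have $Q_{a,J}\uparrow Q_a$, which proves the lower bound.

Finally, $q^{-1}\mathbb E\min\{1,qQ_a/c\}\uparrow\mathbb EQ_a/c$ as $q\downarrow0$. Control at every level therefore forces $c\ge\mathbb EQ_a$. The converse is the bound of Li and Maathuis recalled in Section 2. ∎
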